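# Optimality of the Lanczos Method, up to a Constant Factor, for Trust-Region Subproblems with Eigenvalues from a Prescribed List

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the number of matrix–vector products that the trust-region subproblem requires, separately for each list of eigenvalues. Fix a finite list and a bound, at least four, on the multiplicity of each entry. Consider all symmetric matrices that respect these data and have the smallest entry as an eigenvalue, together with all linear terms. Suppose that some adaptive randomized method, possibly designed for this list, reaches error $\varepsilon$ on each such problem with probability $1/2$ and $T$ products. We prove that the Lanczos method, started from the linear term and one random vector, then reaches error $(1+\eta)\varepsilon$ with probability $1-\eta$ and $O(\eta^{-3}(T+1))$ products, in exact arithmetic. The implied constant is absolute and the hard case is included. The proof rests on an exact identity: when a double eigenvalue is deleted from a randomly rotated matrix, the acceptance probability of any method that makes $T$ products is a polynomial of degree at most $2T+1$ in the deleted eigenvalue.

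**AMS classification:** Primary 65F15; Secondary 65Y20, 90C20

**Key words and phrases:** Trust region, hard case, Lanczos method, matrix–vector complexity, randomized lower bounds.

## 1 Introduction

The *trust-region subproblem* is

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|\le\Delta, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, $g\in\mathbb R^n$, $\Delta>0$, and the norm is Euclidean. In large applications $A$ is available only through products $v\mapsto Av$, and the number of products measures the cost of a method.

Rojas, Santos and Sorensen [15] solve (1) through a parameterized eigenvalue problem. They use a second eigenpair to treat the *hard case*, in which the solution needs an eigenvector orthogonal to $g$. They assess their method by comparing its product count with that of conjugate gradients, and they observe that the count depends on the clustering of the smallest eigenvalues. This raises a basic question. For a given distribution of eigenvalues, how many products does the problem itself require, and can one method attain that number for all distributions?

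Upper bounds are well developed. Gould, Lucidi, Roma and Toint [10] minimize $\psi$ over the Krylov space of $g$. Hazan and Koren [11] obtain a dependence of $\varepsilon^{-1/2}$, up to logarithms, on the error $\varepsilon$. Carmon and Duchi [6] treat the hard case by adding the Krylov space of a random vector, and they prove worst-case lower bounds for deterministic methods. For linear systems, Chou [8] and Nemirovsky [14] show that Krylov information is optimal within a factor of about two on orthogonally invariant classes, again among deterministic methods. Such results cannot settle our question, because randomization helps in the hard case.

The randomized lower bounds known to us are of two kinds. Simchowitz, El Alaoui and Recht [16] and Braverman, Hazan, Simchowitz and Woodworth [5] use deformed Wigner and Wishart matrices, so their bounds concern particular spectra. Chewi et al. [7] simulate $T$ adaptive products by a block Krylov method, a reduction applied in [2, 9]. It requires $n>T^2$, and the simulating method makes of order $T^2$ products. Sharp bounds are then obtained from matrices with highly repeated eigenvalues. Repetition changes the problem when the number of eigenvalues in a region matters, as it does for decaying spectra or for a few small outliers (cf. [1, §2.4]).

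In this work we answer the question for every list of eigenvalues whose multiplicity bounds are at least four, in the worst case over $g$. The answer is the least degree in a scalar approximation problem. The Lanczos method with two starting vectors attains it up to a constant factor, with an arbitrarily small fixed relative loss in accuracy, and without knowing the list (Theorem 5.1). Every symmetric matrix of order $n$ belongs to such a class whose members have no new eigenvalues and have order at most $4n$. For linear systems with even multiplicities and relative residual at most $1/n$, we obtain a factor of essentially two, even against methods that know the exact spectrum (Theorem 6.1).

Section 2 describes the model. Section 3 proves the polynomial identity behind our lower bounds. Section 4 states the algorithm, and Section 5 proves its optimality. Section 6 treats linear systems, and Section 7 gives conclusions.

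## 2 Structure of the Problem

We use a nonpositive multiplier, as in [15], and write $\psi_*$ for the optimal value of (1).

**Lemma 2.1** (see [13]). *A feasible $x_*$ solves (1) if and only if there is $\lambda_*\le0$ such that $(A-\lambda_*I)x_*=-g$, $A-\lambda_*I\succeq0$ and $\lambda_*(\Delta-\|x_*\|)=0$.*

Expanding $\psi(x)-\frac12\lambda_*\|x\|^2$ about $x_*$ gives

$$\psi(x)-\psi_*=\tfrac12(x-x_*)^T(A-\lambda_*I)(x-x_*)+\tfrac12\lambda_*\left(\|x\|^2-\|x_*\|^2\right). \tag{2}$$

Fix real numbers $\delta_1<\dots<\delta_d$ and positive integers $N_1,\dots,N_d$. Let $\mathcal A$ be the class of real symmetric matrices such that

- every eigenvalue is one of the $\delta_i$;
- the multiplicity of $\delta_i$ is at most $N_i$;
- $\delta_1$ is an eigenvalue.

The other $\delta_i$ may be absent, so $\mathcal A$ contains matrices of different orders.

A *method of cost $T$* reads $g$, makes at most $T$ products with $A$, and returns a vector $x$. Each query and the output are arbitrary Borel functions of $g$, the earlier products and an independent random seed. These functions may depend on $\mathcal A$, $\Delta$, the tolerance and the order of $A$.

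The method has *accuracy $\varepsilon$ on $\mathcal A$* if, for every $A\in\mathcal A$ and every $g$, with probability at least $1/2$,

$$\|x\|\le\Delta\qquad\text{and}\qquad\psi(x)\le\psi_*+\varepsilon\Delta^2 .$$

We will also run methods on matrices outside $\mathcal A$. We always stop them after $T$ products and replace a missing or infeasible output by zero.

Define

$$\sigma=\min\{\delta_1,0\},\qquad H=A-\sigma I,\qquad t_i=\delta_i-\sigma\ge0 .$$

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$.

**Definition 2.1.** *For $\varepsilon>0$, let $K(\varepsilon)$ be the least $k$ for which both conditions below hold.*

(P) *Some $p\in\mathcal P_k$ satisfies $t_i|p(t_i)|\le\varepsilon$ for all $i$.*

(Q) *If $\delta_1<-2\varepsilon$, some $q\in\mathcal P_k$ satisfies $\sum_{i:\,t_i>2\varepsilon}N_i\,q(t_i)^2\le1$.*

The polynomial $\prod_{t_i>0}(1-t/t_i)$ shows that $K(\varepsilon)\le d$. Condition (P) describes the cost of the linear system in Lemma 2.1. Condition (Q) describes the cost of locating the eigenvector needed in the hard case. Only (Q) involves the multiplicities.

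## 3 Characterization of the Effect of Deleting an Eigenvalue

In this section $\sigma$ can be any real number. A *block* is a pair $(\theta,\rho)$ with $\rho\ge0$ and $\rho(\theta-\sigma)\ge0$. A finite list of blocks $(\theta_j,\rho_j)$, with repetitions allowed, defines a random triple

$$A=Q\,\mathrm{diag}(\theta_jI_2)\,Q^T,\qquad g=Q\left(\sqrt{\rho_j(\theta_j-\sigma)/2}\;\xi_j\right)_j,\qquad y=\tfrac12\sum_j\rho_j\|\xi_j\|^2 . \tag{3}$$

Here $Q$ is a Haar orthogonal matrix, the $\xi_j$ are standard Gaussian vectors in $\mathbb R^2$, and all are independent. The number $y$ will let us compare an output with the optimal value.

Fix a list of $L\ge2$ blocks. Let $\mathbb P_j$ be the law of (3) for the list with block $j$ deleted. All these laws live on the Euclidean space

$$X=\mathrm{Sym}_n\times\mathbb R^n\times\mathbb R,\qquad n=2(L-1).$$

We first show that their compressions to a fixed subspace satisfy linear relations.

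**Lemma 3.1.** *Let $W\in\mathbb R^{n\times r}$ have orthonormal columns, and let $c\in\mathbb R^L$ satisfy*

$$\sum_jc_j\theta_j^{\,l}=\sum_jc_j\rho_j\theta_j^{\,l}=0,\qquad l=0,\dots,r. \tag{4}$$

*If $\nu_j$ is the law of $(W^TAW,W^Tg,y)$ under $\mathbb P_j$, then $\sum_jc_j\nu_j=0$.*

*Proof.* Write $A=Q\Lambda Q^T$ and $g=Qg_0$ as in (3). The matrix $Q^TW$ has the same law as $Z(Z^TZ)^{-1/2}$, where $Z$ is an $n\times r$ standard Gaussian matrix independent of the $\xi_j$. Hence $\nu_j$ is the image of the law of

$$\Xi=(Z^TZ,\ Z^T\Lambda Z,\ Z^Tg_0,\ y)$$

under a map that does not depend on $j$. It suffices to prove the relation for the laws of $\Xi$.

The variable $\Xi$ is a sum of independent contributions, one from each block. We evaluate its characteristic function at $(Y_0,Y_1,\omega,s)$, with $Y_0,Y_1$ symmetric. Each of the two coordinates of a block $(\theta,\rho)$ contributes a quadratic form in $r+1$ independent standard Gaussian variables, with matrix

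$$S=\begin{pmatrix}Y_0+\theta Y_1&\beta\omega/2\\ \beta\omega^T/2&s\rho/2\end{pmatrix},\qquad\beta^2=\rho(\theta-\sigma)/2 .$$

Together the two coordinates contribute the factor $1/D(\theta,\rho)$, where $D=\det(I-2\mathrm iS)\ne0$. With $G=I-2\mathrm i(Y_0+\theta Y_1)$, the formula for a bordered determinant gives

$$D(\theta,\rho)=\det G+\rho\left[\tfrac12(\theta-\sigma)\,\omega^T\mathrm{adj}(G)\,\omega-\mathrm is\det G\right].$$

Both $\det G$ and the bracket are polynomials in $\theta$ of degree at most $r$. Thus (4) implies $\sum_jc_jD(\theta_j,\rho_j)=0$.

When block $j$ is deleted, the characteristic function of $\Xi$ equals

$$D(\theta_j,\rho_j)\Big/\prod_{l=1}^LD(\theta_l,\rho_l).$$

The denominator does not depend on $j$, so the combination of these functions with coefficients $c_j$ vanishes. □

We next pass to adaptive queries. Let $w_l=Av_l$ for $l=1,\dots,T$, where $v_l$ is a Borel function of $g,w_1,\dots,w_{l-1}$. A *$T$-test* is a bounded Borel function $\Phi$ of $(g,y,w_1,\dots,w_T)$. The queries and $\Phi$ may also depend on an independent seed. For a fixed seed we regard $\Phi$ as a function on $X$.

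**Lemma 3.2.** *Let $\nu$ be a finite signed measure on $X$ whose total variation has finite moments of all orders. Suppose that its Fourier transform vanishes at every $(Y,\omega,s)$ with $\operatorname{rank}Y\le2T$. Then $\int\Phi\,d\nu=0$ for every $T$-test and every fixed seed.*

*Proof.* We proceed in three steps.

*Step 1: $\nu$ has a Schwartz density $\varphi$.* Fix $g,y,w_1,\dots,w_l$, and let $X_l$ be the set of inputs that produce these values. The values determine $v_1,\dots,v_l$. So $X_l$, if nonempty, is an affine subspace with direction space

$$\{(B,0,0):\ Bv_1=\dots=Bv_l=0\}.$$

Take $l=T$ and $V=[v_1\ \cdots\ v_T]$. If $(Y,\omega,s)$ is orthogonal to the direction space, then $Y=VC^T+CV^T$ for some $C$, so $\operatorname{rank}Y\le2T$. The integrals of $\varphi$ over the translates of the direction space form a Schwartz function on its orthogonal complement. The Fourier transform of this function is the restriction of $\widehat\varphi$, which is zero. Hence $\int_{X_T}\varphi=0$. Since $\Phi$ is constant on $X_T$, also $\int_{X_T}\Phi\varphi=0$.

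For $l<T$, the query $v_{l+1}$ is constant on $X_l$. Therefore the sets $X_{l+1}$ contained in $X_l$ partition it into parallel affine subspaces. Fubini's theorem and backward induction give $\int_{X_l}\Phi\varphi=0$ for all $l$. Integrating the case $l=0$ over $(g,y)$ proves the claim.

*Step 2: the query maps and $\Phi$ are continuous.* Convolve $\nu$ with a Gaussian of covariance $\tau I$ on $X$. The result has a Schwartz density, and its Fourier transform has the same zeros. Apply Step 1 and let $\tau\to0$. The test is bounded and continuous on $X$, so the integrals converge.

*Step 3: the general case.* Let $\gamma>0$. Apply Lusin's theorem to each query map and to $\Phi$, using the image of $|\nu|$ under the arguments that this map receives in the original test. We obtain continuous maps, each agreeing with the original outside a set of measure $\gamma$, and we can preserve the bound on $\Phi$. By induction on the queries, the two tests agree outside a set of $|\nu|$-measure at most $(T+1)\gamma$. Apply Step 2 and let $\gamma\to0$. □

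**Theorem 3.1.** *For every list of $L\ge2$ blocks and every $T$-test $\Phi$, there are real polynomials $a,b$ of degree at most $2T+1$ such that*

$$\mathbb E_j\Phi=a(\theta_j)+\rho_j\,b(\theta_j),\qquad j=1,\dots,L,$$

*where $\mathbb E_j$ denotes expectation over $\mathbb P_j$ and the seed.*

*Proof.* Let $c$ satisfy the equations (4) for $l\le2T+1$, and put $\nu=\sum_jc_j\mathbb P_j$. If $\operatorname{rank}Y\le2T$, then $\omega$ and the range of $Y$ lie in a subspace of dimension $r=\min\{2T+1,n\}$. Let $W$ be an orthonormal basis of it. Then $\operatorname{tr}(YA)+\omega^Tg+sy$ is a function of $(W^TAW,W^Tg,y)$, and Lemma 3.1 gives $\widehat\nu(Y,\omega,s)=0$.

Lemma 3.2, averaged over the seed, now gives $\sum_jc_j\mathbb E_j\Phi=0$. This holds for every $c$ orthogonal to all vectors of the form $(a(\theta_j)+\rho_jb(\theta_j))_j$. Hence $(\mathbb E_j\Phi)_j$ has that form. □

**Remark.** Representing acceptance probabilities by polynomials is the idea of the polynomial method in query complexity [3]. There the variables are input bits, whereas here the variable is an eigenvalue. For a single fixed Rayleigh quotient, whose density is a B-spline with knots at the eigenvalues, Lemma 3.1 reduces to the knot insertion identity [4].

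## 4 The Algorithm

Write $\mathcal K_m(A,v)=\mathrm{span}\{v,Av,\dots,A^{m-1}v\}$. The following is the joint Krylov subspace method of Carmon and Duchi [6].

**Algorithm 4.1.**

*Input:* $A$, $g$, $\Delta$ and an integer $m\ge1$.

1. Draw a standard Gaussian vector $z$.
2. Use the block Lanczos process to compute an orthonormal basis of $\mathcal V=\mathcal K_m(A,g)+\mathcal K_m(A,z)$ and the compression of $A$ to $\mathcal V$.
3. Return a minimizer of $\psi$ over $\{x\in\mathcal V:\|x\|\le\Delta\}$.

The algorithm makes at most $2m$ products and uses no information about the spectrum. In terms of the bordered matrix $B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}$ of [15],

$$\mathbb R\oplus\mathcal V=\mathcal K_{m+1}(B_\alpha,e_1)+\mathcal K_m\big(B_\alpha,(0,z^T)^T\big)\qquad\text{for every }\alpha .$$

The two starting vectors correspond to the two kinds of eigenvectors distinguished in [15], with nonzero and with zero first component.

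## 5 Complexity Analysis

### 5.1 Technical Lemmas

The first lemma reduces the tolerance in (P) by a constant factor, at the price of a constant factor in the degree.

**Lemma 5.1.** *Let $\varepsilon'>0$, and let $p\in\mathcal P_k$ satisfy $t_i|p(t_i)|\le\varepsilon'$ for all $i$. Let $D$ be a positive integer and $\varepsilon_1=\varepsilon'/D$. Then some $P\in\mathcal P_{(D+1)k+D}$ satisfies*

$$|P(t_i)|\le1,\qquad t_i|P(t_i)|\le\varepsilon_1,\qquad P(-\mu)\ge1+\frac{\mu}{2\varepsilon_1}$$

*for all $i$ and all $\mu\ge0$.*

*Proof.* Factor $p(t)=\prod_j(1-a_jt)$ over $\mathbb C$. Replace each $a_j$ by the point of $[0,1/\varepsilon']$ nearest to $\operatorname{Re}a_j$, and call the result $\hat p$. For $t\ge\varepsilon'$ no factor increases in modulus. For $0\le t\le\varepsilon'$ all the new factors lie in $[0,1]$. Hence $|\hat p(t_i)|\le1$, $t_i|\hat p(t_i)|\le\varepsilon'$ and $\hat p(-\mu)\ge1$. Set

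$$P(t)=\left(1-\frac t{2\varepsilon'}\right)^D\hat p(t)^{D+1}.$$

If $t_i\le2\varepsilon'$, then $|P(t_i)|\le\exp(-Dt_i/(2\varepsilon'))$. If $t_i>2\varepsilon'$, then $|P(t_i)|\le2^{-D}\varepsilon'/t_i$. Each estimate implies the first two assertions. The third follows from Bernoulli's inequality. □

The second lemma extracts a small, well-spread set of eigenvalues that is responsible for the difficulty of (P).

**Lemma 5.2.** *Suppose that $\vartheta=\min_{p\in\mathcal P_k}\max_it_i|p(t_i)|$ is positive. Then there are points $0<s_1<\dots<s_{k+1}$ among the $t_i$ such that*

(i) $\max_js_j|p(s_j)|\ge\vartheta$ *for every* $p\in\mathcal P_k$;

(ii) $s_j\ge\vartheta j^2$ *for all* $j$.

*Proof.* More than $k$ of the $t_i$ are positive, since otherwise $\vartheta=0$. For these $t_i$, the convex sets $\{p:t_i|p(t_i)|<\vartheta\}$ have empty intersection in the $k$-dimensional affine space $\mathcal P_k$. Helly's theorem gives (i).

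Let $C_j$ be the Chebyshev polynomial of degree $j$, and put

$$p(t)=\frac{s_j\left(1-C_j(1-2t/s_j)\right)}{2j^2t}\ \prod_{l>j}\left(1-\frac t{s_l}\right).$$

Since $C_j(1)=1$ and $C_j'(1)=j^2$, we have $p\in\mathcal P_k$. This polynomial vanishes at $s_l$ for $l>j$, and $t|p(t)|\le s_j/j^2$ on $[0,s_j]$. Thus (i) implies (ii). □

The third lemma bounds the diagonal values of a family of polynomials.

**Lemma 5.3.** *Let $s_1,\dots,s_M\ge\varepsilon>0$, with repetitions allowed, and suppose that $E=\min_{q\in\mathcal P_k}\max_j|q(s_j)|$ is positive. Let $R_1,\dots,R_M$ be real polynomials of degree at most $k$ with $\sum_jR_j(s_l)^2\le1$ for every $l$. Then*

$$V:=\sum_j\frac\varepsilon{s_j}R_j(s_j)^2\le\frac3E .$$

*Proof.* Assume $V>0$. By the Hahn–Banach theorem there are numbers $c_j$ with $\sum_j|c_j|=1/E$ such that $q(0)=\sum_jc_jq(s_j)$ for every $q$ of degree at most $k$. There are at least $k+1$ distinct points $s_j$ with $c_j\ne0$, since otherwise some $q\in\mathcal P_k$ would vanish at all of them. Put

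$$u_j=\frac{\varepsilon R_j(s_j)^2}{s_jV},\qquad w_j=u_j+E|c_j|,\qquad\text{so that}\quad\sum_jw_j=2 .$$

Then $\langle p,q\rangle_w=\sum_jw_jp(s_j)q(s_j)$ is an inner product on polynomials of degree at most $k$. Let $\pi_0,\dots,\pi_k$ be its orthonormal polynomials, and let $\Gamma(s,t)=\sum_l\pi_l(s)\pi_l(t)$.

The Cauchy–Schwarz inequality gives $|q(0)|\le\|q\|_w/E$, so $\Gamma(0,0)\le E^{-2}$. Moreover, $\pi_l$ is orthogonal to $(\pi_l(t)-\pi_l(0))/t$, which has lower degree. Summing these orthogonality relations over $l$ and using $\varepsilon/s_j\le1$, we obtain

$$\sum_jw_j\frac\varepsilon{s_j}\Gamma(s_j,s_j)=\sum_jw_j\frac\varepsilon{s_j}\Gamma(0,s_j)\le\sqrt{2\,\Gamma(0,0)}\le\frac{\sqrt2}E .$$

Finally, $|R_j(s_j)|\le\Gamma(s_j,s_j)^{1/2}\|R_j\|_w$ and $\sum_j\|R_j\|_w^2\le2$. Apply the first bound to one factor of each $R_j(s_j)^2$ in $V$, and then use Cauchy–Schwarz:

$$V^2\le2\sum_j\frac{\varepsilon^2}{s_j^2}R_j(s_j)^2\,\Gamma(s_j,s_j)=2V\sum_ju_j\frac\varepsilon{s_j}\Gamma(s_j,s_j)\le\frac{2\sqrt2\,V}E .\qquad\square$$

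### 5.2 Upper Bound

The argument has the same structure as that of [6]. It combines a polynomial approximation with a step to the boundary along an approximate eigenvector [13], which is obtained from a random start [12].

**Proposition 5.1.** *Let $\eta\in(0,1)$ and $m\ge24\eta^{-3}(K(\varepsilon)+1)$. For every $A\in\mathcal A$ and every $g$, Algorithm 4.1 returns $x$ with $\psi(x)\le\psi_*+(1+\eta)\varepsilon\Delta^2$ with probability at least $1-\eta$.*

*Proof.* Put $K=K(\varepsilon)$, $D=\lceil10\eta^{-3}\rceil$ and $\varepsilon_1=\varepsilon/D$. Then $m\ge2(D+1)(K+1)$. Let $P$ be given by (P) and Lemma 5.1. Define

$$\mu=\sigma-\lambda_*\ge0,\qquad r(t)=P(t)^2/P(-\mu)^2 .$$

For every $i$,

$$0\le r(t_i)\le1,\qquad t_ir(t_i)\le\varepsilon_1,\qquad\mu r(t_i)\le\varepsilon_1/2 .$$

Let $x_1=(I-r(H))x_*$. The polynomial $1-r$ is divisible by $t+\mu$, and $(H+\mu I)x_*=-g$. Hence $x_1\in\mathcal K_m(A,g)$. Write $|v|^2=v^T(H+\mu I)v$, which defines a seminorm. The bounds on $r$ give

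$$\|x_1\|\le\|x_*\|,\qquad|x_1-x_*|^2\le\tfrac32\varepsilon_1\Delta^2,\qquad\mu\left(\|x_*\|^2-\|x_1\|^2\right)\le\varepsilon_1\Delta^2 . \tag{5}$$

*Case 1: $\delta_1\ge-2\varepsilon$.* Here $-\lambda_*\le\mu+2\varepsilon$. By (2) and (5),

$$\psi(x_1)-\psi_*\le\left(\varepsilon+\tfrac54\varepsilon_1\right)\Delta^2\le(1+\eta)\varepsilon\Delta^2 .$$

*Case 2: $\delta_1<-2\varepsilon$.* Here $t_1=0$ and $\|x_*\|=\Delta$. Take $q$ from (Q), and let $u\in\mathcal K_m(A,z)$ be the normalization of $P(H)q(H)z$. Let $z_i$ be the projection of $z$ on the eigenspace of $\delta_i$. Let $\zeta$ be the coordinate of $z$ along a fixed unit eigenvector for $\delta_1$. Then

$$u^THu\le2\varepsilon+\varepsilon_1U/\zeta^2,\qquad U=\sum_{t_i>2\varepsilon}q(t_i)^2\|z_i\|^2 .$$

The variables $U$ and $\zeta$ are independent, and $\mathbb EU\le1$. Therefore

$$\Pr(|\zeta|<\eta\sqrt U)\le\eta\,\mathbb E\sqrt U\le\eta .$$

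Outside this event, $u^THu\le2\varepsilon+\varepsilon_1\eta^{-2}$.

Let $\tau$ be the root of smaller modulus of $\|x_1+\tau u\|^2=\Delta^2$, so that $\tau^2\le\Delta^2-\|x_1\|^2$. By (5) and $\varepsilon_1\le\eta^3\varepsilon/10$,

$$|\tau u|^2\le(2\varepsilon+\varepsilon_1\eta^{-2}+\varepsilon_1)\Delta^2\le2\varepsilon(1+\eta/20)^2\Delta^2,\qquad|x_1-x_*|^2\le2\varepsilon(0.28\,\eta)^2\Delta^2 .$$

Now (2) and the triangle inequality give

$$\psi(x_1+\tau u)-\psi_*\le(1+0.33\,\eta)^2\varepsilon\Delta^2\le(1+\eta)\varepsilon\Delta^2 .$$

In both cases $\mathcal V$ contains a feasible vector with the required value. □

### 5.3 Lower Bound

Throughout this subsection, $N_i\ge4$ for all $i$, and we are given a method of cost $T$ and accuracy $\varepsilon$ on $\mathcal A$. By scaling $g$ and $x$, we assume $\Delta=1$.

One additional product evaluates $\psi$ at the output. The indicator of an event that depends only on $\psi(x)$ and $y$ is therefore a $(T+1)$-test, and Theorem 3.1 applies with degree

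$$k=2T+3 .$$

We write its polynomials in the variable $t=\theta-\sigma$.

#### 5.3.1 The Linear System

**Proposition 5.2.** *Some $p\in\mathcal P_{4k}$ satisfies $t_i|p(t_i)|\le60\varepsilon$ for all $i$.*

*Proof.* Let $\vartheta=\min_{p\in\mathcal P_{4k}}\max_it_i|p(t_i)|$, and assume $\vartheta>0$. Take $s_1,\dots,s_{4k+1}$ from Lemma 5.2, and put $\rho_j=\frac16\vartheta^{3/4}s_j^{1/4}$. By part (ii) of that lemma,

$$\sum_j\frac{\rho_j}{s_j}\le\frac16\sum_{j\ge1}j^{-3/2}<\frac12 . \tag{6}$$

Form a list containing the two blocks $(\sigma+s_j,\rho_j)$ and $(\sigma+s_j,0)$ for each $j$. Add $(\delta_1,0)$ if $\delta_1$ does not yet occur. Finally add an *auxiliary block* $(\sigma,\rho_0)$, where $\rho_0$ will be large. We estimate the probability of the event

$$\mathcal E=\{2\psi(x)-\sigma+y\le2\varepsilon\}$$

after each deletion. Note that in (3) we have $g=H^{1/2}h$ and $y=\|h\|^2$, where $h=Q(\sqrt{\rho_j/2}\,\xi_j)_j$ with the index running over the blocks present.

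*Case 1: the auxiliary block is deleted.* Every multiplicity is at most four and $\delta_1$ is present, so $A\in\mathcal A$. Let $\hat x=-H^\dagger g$. By (6) and Markov's inequality, $\|\hat x\|\le1$ with probability at least $1/2$. Also $y=g^TH^\dagger g$.

When $\|\hat x\|\le1$, we have $\psi_*\le(\sigma-y)/2$. Indeed, if $\sigma=0$ this value is attained at $\hat x$. If $\sigma<0$ it is attained by adding to $\hat x$ a null vector of $H$ that brings it to the boundary. The accuracy of the method now gives $\Pr(\mathcal E)\ge1/4$.

*Case 2: another block is deleted.* Let $h_0$ be the component of $h$ in the auxiliary block, on which $H$ vanishes. Every feasible $x$ satisfies

$$2\psi(x)-\sigma+y=\|H^{1/2}x+h\|^2+\sigma(\|x\|^2-1)\ge\|h_0\|^2 .$$

The variable $\|h_0\|^2$ is exponential with mean $\rho_0$. Hence $\Pr(\mathcal E)\le2\varepsilon/\rho_0$.

Let $a,b$ be given by Theorem 3.1. Case 2 places both $a(s_j)$ and $a(s_j)+\rho_jb(s_j)$ in $[0,2\varepsilon/\rho_0]$. Together with Case 1, this gives

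$$|a(s_j)|\le\frac{2\varepsilon}{\rho_0},\qquad|b(s_j)|\le\frac{2\varepsilon}{\rho_0\rho_j},\qquad a(0)+\rho_0b(0)\ge\frac14 .$$

The points $s_j$ do not depend on $\rho_0$, so Lagrange interpolation shows that $a(0)\to0$ as $\rho_0\to\infty$. Fix $\rho_0$ so large that $\rho_0b(0)\ge1/5$. Then

$$\left|\frac{b(s_j)}{b(0)}\right|\le\frac{10\varepsilon}{\rho_j}=\frac{60\varepsilon}\vartheta\left(\frac\vartheta{s_j}\right)^{1/4}.$$

The polynomial $p=(b/b(0))^4\in\mathcal P_{4k}$ therefore satisfies $s_j|p(s_j)|\le\vartheta(60\varepsilon/\vartheta)^4$ for all $j$. Lemma 5.2(i) forces $\vartheta\le60\varepsilon$. □

Apply Lemma 5.1 with $\varepsilon'=60\varepsilon$ and $D=60$. Since $k\ge3$, we have $244k+60\le264k$, and we obtain

$$P\in\mathcal P_{264k}\quad\text{with}\quad|P(t_i)|\le1,\quad t_i|P(t_i)|\le\varepsilon\quad\text{for all }i. \tag{7}$$

#### 5.3.2 The Hard-Case Eigenvector

Deleting one block from a fixed list gives a polynomial that is small at each unwanted eigenvalue. Condition (Q) asks for a small *sum* of squares. To obtain it, we randomize the multiplicities.

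**Proposition 5.3.** *If $\delta_1<-2\varepsilon$, some $q\in\mathcal P_{270k}$ satisfies $\sum_{t_i>2\varepsilon}N_iq(t_i)^2\le1$.*

*Proof.* Here $\sigma=\delta_1$. List each $t_i>2\varepsilon$ exactly $\lfloor N_i/4\rfloor$ times, obtaining $s_1,\dots,s_M$. If $M=0$, take $q=1$. Otherwise, since $N_i\le7\lfloor N_i/4\rfloor$, it suffices to find $q$ with $\sum_jq(s_j)^2\le1/7$.

For $S\subseteq\{1,\dots,M\}$, form a list consisting of $(\delta_1,0)$, one block $(\delta_1+s_j,0)$ for every $j$, and a second such block for every $j\in S$. This list has $g=0$, and its matrices belong to $\mathcal A$. Let $f(S)\in[1/2,1]$ be the probability that the output satisfies

$$x^TAx\le\delta_1+2\varepsilon .$$

Theorem 3.1 gives a polynomial $F_S$ of degree at most $k$ whose values are the probabilities of this event after one deletion.

If the first block is deleted, the event is impossible, because all remaining eigenvalues exceed $\delta_1+2\varepsilon$, which is negative. Any other deletion leaves a matrix in $\mathcal A$. Therefore

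$$F_S(0)=0,\qquad\tfrac12\le F_S(s_j)\le1,\qquad F_S(s_j)=f(S\setminus\{j\})\ \text{ for }j\in S. \tag{8}$$

Let $q_0\in\mathcal P_k$ attain $E=\min_{q\in\mathcal P_k}\max_j|q(s_j)|$. The polynomial $1-F_S$ shows that $E\le1/2$. If $E=0$, take $q=q_0$. Assume from now on that $E>0$.

Choose $S$ uniformly at random. Put $\chi_j=1$ for $j\in S$ and $\chi_j=-1$ otherwise. Define polynomials of degree at most $k$ by

$$G_S=f(S)-F_S,\qquad R=\mathbb E\,G_S,\qquad R_j=\mathbb E[\chi_jG_S].$$

By (8), $R(0)\ge1/2$ and $|G_S(s_l)|\le1/2$. The last relation in (8) gives

$$R(s_j)+R_j(s_j)=\mathbb E\big[f(S)-f(S\setminus\{j\})\ \big|\ j\in S\big]=2\,\mathbb E[\chi_jf(S)]. \tag{9}$$

The variables $\chi_j$ are orthonormal and have mean zero. Bessel's inequality yields

$$\sum_j\big(2\,\mathbb E[\chi_jf(S)]\big)^2\le4\operatorname{Var}f(S)\le\tfrac14,\qquad\sum_jR_j(s_l)^2\le\tfrac14\quad\text{for every }l .$$

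Apply Lemma 5.3 to the polynomials $2R_j$. Combining the result with (9), we get

$$\sum_j\frac\varepsilon{s_j}R(s_j)^2\le2\cdot\frac14+2\cdot\frac3{4E}\le\frac2E .$$

Finally set $q=R\,P\,q_0^4/R(0)$, with $P$ from (7). Its degree is at most $269k$. Since $P(s_j)^2\le\varepsilon/s_j$,

$$\sum_jq(s_j)^2\le4E^8\cdot\frac2E\le\frac1{16}.\qquad\square$$

### 5.4 Optimality Result

**Theorem 5.1.** *Let $\delta_1<\dots<\delta_d$ be arbitrary, let $N_i\ge4$ for all $i$, and let $\varepsilon>0$ and $\eta\in(0,1)$.*

(i) *Every method of cost $T$ and accuracy $\varepsilon$ on $\mathcal A$ satisfies $K(\varepsilon)\le270(2T+3)$.*

(ii) *For every $A\in\mathcal A$ and every $g$, Algorithm 4.1 with $m\ge24\eta^{-3}(K(\varepsilon)+1)$ has error at most $(1+\eta)\varepsilon\Delta^2$ with probability at least $1-\eta$.*

*Consequently, if any method of cost $T$ has accuracy $\varepsilon$ on $\mathcal A$, then Algorithm 4.1 achieves the guarantee in (ii) with at most $C\eta^{-3}(T+1)$ products, where $C$ is an absolute constant.*

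*Proof.* Part (i) follows from (7) and Proposition 5.3. Part (ii) is Proposition 5.1. □

## 6 Linear Systems

An interior solution of (1) solves a linear system. For such systems Theorem 3.1 gives a sharper comparison, in which the competing method need only work for one exact spectrum.

**Theorem 6.1.** *Let $A_0$ be a nonsingular real symmetric matrix of order $n$ whose eigenvalues all have even multiplicity. Fix $b\ne0$ and $\varepsilon\in(0,1)$. Suppose that a randomized method makes at most $T$ products and, for every $A$ orthogonally similar to $A_0$, returns $x$ with $\|Ax-b\|\le\varepsilon\|b\|$ with probability at least $1/2$. Then*

$$\min_{q\in\mathcal P_{2T+3}}\|q(A_0)\|\le n\varepsilon^2 .$$

*In particular, if $\varepsilon\le1/n$, the minimum residual method reaches relative residual $\varepsilon$ within $2T+3$ steps, for every such $A$ and every right-hand side.*

*Proof.* Represent the spectrum of $A_0$ by $n/2$ blocks with $\rho=0$, and add the block $(0,0)$. The indicator of $\|Ax-b\|\le\varepsilon\|b\|$ is a $(T+1)$-test. By Theorem 3.1, its expectations after one deletion are the values of a polynomial $F$ of degree at most $2T+3$.

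Deleting $(0,0)$ gives $F(0)\ge1/2$. After any other deletion, $A$ has a uniformly distributed two-dimensional kernel, and the residual is at least as long as the projection of $b$ on that kernel. The squared relative length of this projection has the $\mathrm{Beta}(1,n/2-1)$ distribution, or equals one if $n=2$. Hence, at every eigenvalue $\theta$ of $A_0$,

$$0\le F(\theta)\le1-(1-\varepsilon^2)^{n/2-1}\le n\varepsilon^2/2 .$$

Take $q=F/F(0)$. □

## 7 Conclusions

For every list of eigenvalues with multiplicity bounds of at least four, the Krylov spaces of $g$ and of one random vector are optimal for the trust-region subproblem, up to a constant factor in cost and a factor $1+\eta$ in accuracy. Larger blocks, adaptive queries and prior knowledge of the list cannot improve the order of the product count. That count is given by the scalar problems (P) and (Q).

The result has three limitations. Theorem 5.1 concerns the worst case over $g$, and its competitor must also handle matrices in which some listed eigenvalues other than $\delta_1$ are absent. We have not removed the conditions on multiplicities, which arise because Theorem 3.1 deletes eigenvalues in pairs. Finally, we count products in exact arithmetic and do not impose the fixed storage used in [15].
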